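# Depth and echoes of the Recursive PCA stack

Claude

*Autonomous unpublished manuscript*

**Abstract**

Recursive PCA turns a linear recurrent network into a stack. We determine how much this stack holds, for a scalar stationary input with bounded spectral density, at a fixed gain, as the number $m$ of neurons grows. For low-pass inputs satisfying Szegő's condition, the error of the $k$th pop has an explicit limit as a function of $k/m$, common to all solutions. A forgotten frequency comes back as a train of echoes, which can bring the error arbitrarily close to twice the variance of the input. For spectra that fill finitely many intervals, we find the exact depth per neuron, and we prove that neither a better linear read-out nor exact minimization of the contextual error increases it. The depth is one event per neuron when all frequencies are present. Otherwise it is larger, but strictly below the Landau limit, which it approaches as the gain tends to one.

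*Keywords:* Recursive PCA; Logical stack; Memory capacity; Lower bound; Potential theory

## 1. Introduction

A recurrent network can remember more events than it has neurons if its input is redundant. Recursive Principal Components Analysis (Voegtlin, 2005) exploits this without supervision. It applies the rule of Oja (1989) to a linear recurrent network, and it retrieves past events, latest first, by iterating the transposed weights. In Voegtlin's simulations, 10 neurons gave partial recall of a Markov chain beyond 10 steps, and 30 neurons recalled about 300 samples of a smooth series. The depth varied with a gain parameter. His theory concerns a discounted sum of the retrieval errors, and does not predict the depth or the individual errors. Sperduti (2006) later constructed exact solutions for sets of sequences and trees.

The memory of linear networks is well understood for independent inputs (Jaeger, 2002; White, Lee, & Sompolinsky, 2004). For dependent inputs, Marzen (2017) compared memory with prediction. Gonon, Grigoryeva, and Ortega (2020) bounded the total memory capacity by the number of neurons times the peak of the normalized spectral density. François, Orvieto, and Bach (2025) bounded from below the error at a single delay, for white and autoregressive inputs. Fokam, Akpevwoghene, and Dawson (2026) studied how input correlation shapes the memory acquired in training. To our knowledge, the retrieval errors of Recursive PCA have not been determined for any broad class of dependent inputs.

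We compute these errors exactly in the limit of large networks, for low-pass inputs. The formula exposes a defect of the stack: when it is popped too far, it returns attenuated copies of the signal at other times, and does worse than answering zero. We then prove a lower bound, for any finite union of frequency bands, that shows what can be repaired. A better linear read-out removes the echoes but adds no depth. A better minimizer of the same error criterion adds none either.

Several of our tools are classical. The exponential rate of the discounted error is that of the $n$-widths of analytic functions (Widom, 1972; Fisher & Micchelli, 1980). The description of an orthogonal function on an arc as a sum of two waves is due to Widom (1969). We adapt it to rational functions whose poles are set by learning; for prescribed poles, see Bultheel, González-Vera, Hendriksen, and Njåstad (1999). Matching a local estimate against a dimension count is familiar from Landau (1967) and Berman (2009).

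## 2. The network and its stack

Let $(x_t)$ be a real, scalar, zero-mean stationary series of variance $\sigma^2$, and fix a gain $0<\alpha<1$. The state $\mathbf y_t\in\mathbb R^m$ obeys

$$\mathbf y_t=\mathbf W\mathbf z_t=\mathbf W_{\mathbf x}x_t+\sqrt\alpha\,\mathbf W_{\mathbf y}\mathbf y_{t-1},\qquad \mathbf z_t=[x_t;\sqrt\alpha\,\mathbf y_{t-1}],\tag{1}$$

where $\mathbf W$ has orthonormal rows.

**Definition** (after Voegtlin, 2005). The matrix $\mathbf W$ is a *solution* of Recursive PCA if its rows span an $m$-dimensional subspace of greatest variance for the stationary vector $\mathbf z_t$ that it generates.

Popping the stack gives the estimates and errors

$$\bar x_{t-k}=\mathbf W_{\mathbf x}^{\mathrm T}\big(\alpha^{-1/2}\mathbf W_{\mathbf y}^{\mathrm T}\big)^k\mathbf y_t,\qquad e_k=\mathbb E\,(x_{t-k}-\bar x_{t-k})^2 .\tag{2}$$

The *contextual error* is $E_\alpha=\sum_{k\ge0}\alpha^ke_k$. Voegtlin's Theorem 2 relates it to the *objective error* $E=\mathbb E\|\mathbf z_t-\mathbf W^{\mathrm T}\mathbf W\mathbf z_t\|^2$ by

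$$E=(1-\alpha)E_\alpha .\tag{3}$$

Let $\lambda$ be normalized arc length on the unit circle $\mathbb T$. We assume throughout that

$$\mathbb E\,x_tx_{t-k}=\int\zeta^k\,d\mu(\zeta),\qquad d\mu=S\,d\lambda,$$

where $S$ is bounded, positive almost everywhere on a set $\Gamma$, and zero elsewhere. The *band* $\Gamma$ is either $\mathbb T$ or a finite union of nondegenerate closed arcs. We write $|\Gamma|=\lambda(\Gamma)$.

Under these assumptions there is a solution for every $m$ (Appendix A.3). We select one arbitrarily for each $m$. Our results therefore apply to whichever solution learning may reach.

Section 3 gives the limit of the errors $e_k$. Section 4 gives the lower bound and examines the gain. Section 5 applies the results to three kinds of input.

## 3. The forgetting curve

### 3.1. Two delays at each frequency

The limit is expressed through an electrostatic problem. Put $R=\alpha^{-1/2}$, and let

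$$G(z,\zeta)=\log\frac{|R^2-z\bar\zeta|}{R\,|z-\zeta|}$$

be the Green function of the disc $|z|<R$. Let $\nu$ be the probability measure on $\Gamma$ of least energy $V=\iint G\,d\nu\,d\nu$, and set

$$h(z)=V-\int G(z,\zeta)\,d\nu(\zeta).$$

This function is continuous, equals $0$ on $\Gamma$ and $V$ on $|z|=R$, and is harmonic in the rest of the disc (Saff & Totik, 1997, Section II.5). At interior points of $\Gamma$ define

$$\tau_\pm(\zeta)=\lim_{s\downarrow0}\frac{h(e^{\pm s}\zeta)}{s},\qquad \tau=\tau_++\tau_- .\tag{4}$$

Then $d\nu=\tau\,d\lambda$, so $\int_\Gamma\tau\,d\lambda=1$. These functions depend only on $\Gamma$ and $\alpha$. For $\Gamma=\mathbb T$ we have $V=\log R$, $\tau_+=1$ and $\tau_-=0$.

Informally, at frequency $\zeta$ the state holds the input from $m\tau_+(\zeta)$ steps in the past to $m\tau_-(\zeta)$ steps in the future. The power that has been lost at delay $\kappa m$ is then

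$$F(\kappa)=\mu\{\tau_+\le\kappa\}.\tag{5}$$

### 3.2. Echoes

Consider a low-pass input, with $\Gamma=\{e^{i\theta}:|\theta|\le\Omega\}$ and $0<\Omega<\pi$. For $|\theta|<\Omega$, define $\rho(\theta)\in(0,1)$ and an integer $L(\theta,\kappa)$ by

$$\rho+\frac1\rho=\frac{2\cos(\theta/2)}{\cos(\Omega/2)},\qquad L=\#\{\ell\in\mathbb Z_{\ge0}:\ \tau_++\ell\tau\le\kappa\}.\tag{6}$$

**Theorem 1.** *Suppose that the input is low-pass and satisfies Szegő's condition $\int_{-\Omega}^{\Omega}(\Omega^2-\theta^2)^{-1/2}\log S\,d\theta>-\infty$. For every choice of solutions and every $\kappa>0$,*

$$\lim_{m\to\infty}e_{\lfloor\kappa m\rfloor}=e(\kappa):=F(\kappa)+\int_{\{L\ge1\}}\rho^{2L}\,d\mu .\tag{7}$$

*If instead $\Gamma=\mathbb T$ and $\log S$ is integrable, the limit is $0$ for $\kappa<1$ and $\sigma^2$ for $\kappa>1$.*

**Proof.** See Appendix B. □

The proof shows what a pop returns. Each frequency is reproduced faithfully up to delay $m\tau_+$. At that point the read-out jumps by $m\tau$ steps to the other end of the stored window, and replays it with amplitude $\rho$. It then replays it with amplitude $\rho^2$, and so on. These echoes are asymptotically uncorrelated with the requested event, so their power adds to the error. The gain affects their timing, but not $\rho$.

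**Corollary.** *Fix any $\alpha\in(0,1)$ and consider low-pass inputs.*

*(a) If $S$ is bounded away from zero on $\Gamma$, there are $c,c'>0$ such that $\sigma^2+c/\kappa\le e(\kappa)\le\sigma^2+c'/\kappa$ for all large $\kappa$.*

*(b) Let $\varepsilon>0$. If $S$ is constant on $\Gamma$ and $\Omega$ is small enough, then $e(\kappa)>(2-\varepsilon)\sigma^2$ on an interval of values of $\kappa$.*

**Proof.** See Appendix B.5. □

Answering zero has error $\sigma^2$. In case (a), the limit curve therefore shows all sufficiently deep pops doing worse than chance.

## 4. How far the stack can be improved

### 4.1. A lower bound

Voegtlin observed that Oja's rule need not minimize $E$, and raised the possibility of a method that does. One could also replace the pop by a read-out fitted separately to each delay. We treat both changes together.

A *linear code of size $m$* is any set of $m$ linear functionals of the input series, with finite variances. It need not be computed recurrently. Let $e_k^*$ be the least mean-squared error of a linear estimate of $x_{t-k}$ from the code. For a network, $e_k^*\le e_k$. Call a sequence of codes, one of each size, *efficient* if

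$$\sum_{k\ge0}\alpha^ke_k^*\le e^{-2mV+o(m)} .\tag{8}$$

Finally, put

$$D=\inf_\Gamma\tau_+ .$$

**Theorem 2.** *Let the input be as in Section 2, with any band $\Gamma$, and fix $\alpha$.*

*(a) Solutions of Recursive PCA are efficient, and so are minimizers of $E$ among matrices with orthonormal rows. No sequence of linear codes satisfies (8) with a constant larger than $V$.*

*(b) Every efficient sequence of linear codes satisfies*

$$\int_0^\infty\big|e^*_{\lfloor\kappa m\rfloor}-F(\kappa)\big|\,d\kappa\to0 .$$

*In particular, $\liminf_m\max_{0\le k\le\kappa m}e_k^*>0$ for every $\kappa>D$.*

*(c) Solutions satisfy $\max_{0\le k\le\kappa m}e_k\to0$ for every $0<\kappa<D$. Moreover, for all $K,\varepsilon>0$,*

$$F(\kappa)-\varepsilon\le e_{\lfloor\kappa m\rfloor}\le2F(\kappa)+\varepsilon$$

*for all $\kappa\in[0,K]$ outside a set whose Lebesgue measure tends to zero.*

**Proof.** See Appendix C. □

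Thus $D$ is the exact *depth per neuron*. The ordinary pop attains it, and no linear code with nearly minimal contextual error exceeds it. Beyond this depth, the best linear read-out can at most halve the limiting error. By the Corollary, the factor two is sharp. Under the assumptions of Theorem 1, what that read-out removes is exactly the echo term of (7).

### 4.2. Role of the gain

No sequence of linear codes, efficient or not, recalls more than $1/|\Gamma|$ events per neuron with vanishing error. This classical fact is the counterpart of the sampling bound of Landau (1967); we recall its proof in Appendix D. We now compare $D$ with this limit.

**Theorem 3.**

*(a) If $\Gamma=\mathbb T$, then $D=1$ for every gain. Otherwise $1<D<1/|\Gamma|$.*

*(b) For a fixed band, $D\to1/|\Gamma|$ as $\alpha\to1$.*

*(c) For a fixed low-pass band, $D\to\frac12\big(1+1/\sin(\Omega/2)\big)$ as $\alpha\to0$.*

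*(d) For every fixed $\alpha$ and every $\varepsilon>0$, there is a band with $|\Gamma|<\varepsilon$ and $D<1+\varepsilon$.*

**Proof.** See Appendix D. □

By (b), a gain close to one makes the depth nearly optimal among all linear memories. By (d), no single gain does this for all inputs. At any gain there are inputs that occupy an arbitrarily small part of the spectrum, on which the stack is barely deeper than a delay line.

## 5. Examples

### 5.1. The two-state chain

Voegtlin's binary chain changes state with probability $0.3$. Its spectral density is $S(\zeta)=0.84/|1-0.4\zeta|^2$, which is positive on the whole circle. By Theorem 1, the sigmoid error curves that he observed become a step at $k/m=1$ in large networks. For every fixed gain, the temporal dependence adds only $o(m)$ events.

### 5.2. Low-pass series

The following values come from (6) and Theorem 3. The last column is the power of the first echo at zero frequency, where it is weakest.

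| Cut-off $\Omega$ | $D$ as $\alpha\to0$ | $D$ as $\alpha\to1$ | $\rho(0)^2$ |
|---|---|---|---|
| $\pi/2$ | 1.21 | 2 | 0.17 |
| $\pi/3$ | 1.50 | 3 | 0.33 |
| $\pi/10$ | 3.70 | 10 | 0.73 |

As the band narrows, the ratio of the two limiting depths tends to $\pi$.

### 5.3. Noisy series

Adding independent white noise of any fixed positive variance makes $\Gamma=\mathbb T$, with $\log S$ integrable. The limit curve is again a step at $\kappa=1$. A large network then stores about $m$ noisy samples and gives up the older signal, however small the noise.

## 6. Conclusion

For scalar inputs, a fixed gain and large networks, we have established the following:

- For low-pass inputs in Szegő's class, all solutions share the forgetting curve (7). Its echoes can make a pop almost twice as bad as answering zero.
- For finitely many bands, the depth per neuron is $\inf\tau_+$. It depends on where the spectrum lies, and not on its shape.
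- Better linear read-outs and better minimization of the contextual error leave this depth unchanged. Letting the gain tend to one brings it to the Landau limit.

These results concern exact solutions and noiseless neurons. They give no rate of convergence in $m$, and they do not address the convergence of the learning rule. For several bands we have determined the pop error only within a factor of two, and the exact form of the echoes remains open.

## Appendix A. Preliminaries

### A.1. Notations

We identify $x_{t-k}$ with $\zeta^k$ in the complex space $L^2(\mu)$. Norms and inner products without subscript refer to this space, and $\|\cdot\|_\lambda$ refers to $L^2(\lambda)$. The symbols $\lesssim$ and $\asymp$ hide positive constants independent of the network. Let $\mathcal H$ be the Hardy space of $|z|<R$, with norm $\|\sum f_kz^k\|_{\mathcal H}^2=\sum\alpha^{-k}|f_k|^2$.

The state $\mathbf y_t$ corresponds to

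$$\mathbf g(z)=(\mathbf I-\sqrt\alpha\,z\mathbf W_{\mathbf y})^{-1}\mathbf W_{\mathbf x}.$$

Let $\mathbf n$ be a real unit vector orthogonal to the rows of $\mathbf W$, and put $b(z)=\mathbf n^{\mathrm T}[1;\sqrt\alpha\,z\mathbf g(z)]$. Then $E=\|b\|^2$. Since $\mathbf W^{\mathrm T}\mathbf W+\mathbf n\mathbf n^{\mathrm T}=\mathbf I$,

$$\frac1{1-\alpha zw}-\mathbf g(w)^{\mathrm T}\mathbf g(z)=\frac{b(z)b(w)}{1-\alpha zw}.\tag{A1}$$

Taking $w=\bar z$ shows that the rational function $b$ is bounded by one in $|z|<R$ and has modulus one on $|z|=R$. Taking squared $\mathcal H$-norms in $w$ and integrating in $z$ against $\mu$ recovers (3), for any $\mathbf W$ with orthonormal rows.

Let $Y$ be the span of the entries of $\mathbf g$, and $Z$ the span of $1$ and $zY$. Let $P$ be the orthogonal projection onto $Y$, and define a contraction of $Y$ by $Cf=P(\zeta f)$. Put $q(z)=\det(\mathbf I-\sqrt\alpha\,z\mathbf W_{\mathbf y})$.

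### A.2. Structure of a solution

**Lemma 1.** *Every solution has the following properties.*

1. *$Y=\{p/q:\deg p<m\}$, $Z=\{p/q:\deg p\le m\}$, and $b$ spans $Z\ominus Y$.*
2. *The pop $\bar x_{t-k}$ corresponds to $C^kP1$.*
3. *$C^k\to0$ as $k\to\infty$, and $q$ has no zero in $|z|<R^2$.*
4. *$E\le e^{-2mV+o(m)}$, uniformly over solutions.*

**Proof.** (1) Since $b$ is a nonzero rational function, $E>0$. For a solution, $\mathbf n$ is an eigenvector of the covariance $\Sigma$ of $\mathbf z_t$, and its eigenvalue $E$ is the least one. Hence $b\perp Y$, $\dim Z=m+1$ and $\dim Y=m$. Cramer's rule places $Y$ and $Z$ inside the stated spaces, and the dimensions agree.

(2) Projecting $[1;\sqrt\alpha\,\zeta\mathbf g]=\mathbf W^{\mathrm T}\mathbf g+\mathbf nb$ gives $P1=\mathbf W_{\mathbf x}^{\mathrm T}\mathbf g$ and $C\mathbf g=\alpha^{-1/2}\mathbf W_{\mathbf y}^{\mathrm T}\mathbf g$. Compare with (2).

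(3) An eigenvalue of $C$ of modulus one would be an eigenvalue of multiplication by $\zeta$. This is impossible because $\mu$ has no atoms. So $C$ and $\alpha^{-1/2}\mathbf W_{\mathbf y}$ have spectral radius below one, which gives both claims.

(4) The Gram matrix of $\mathbf g$ in $\mathcal H$ is

$$\sum_{k\ge0}\mathbf W_{\mathbf y}^k(\mathbf I-\mathbf W_{\mathbf y}\mathbf W_{\mathbf y}^{\mathrm T})(\mathbf W_{\mathbf y}^{\mathrm T})^k=\mathbf I .$$

The entries of $[1;\sqrt\alpha\,z\mathbf g]$ are therefore orthonormal in $\mathcal H$. Their Gram matrix in $L^2(\mu)$ is $\Sigma$, so $\|f\|^2\ge E\|f\|_{\mathcal H}^2$ on $Z$.

Choose $a_1,\dots,a_m\in\Gamma$, depending on $m$, whose normalized counting measures tend weakly to $\nu$. Let $B_0$ be the Blaschke product of $|z|<R$ with these zeros, so that $-\log|B_0|=\sum_jG(\cdot,a_j)$. Lower semicontinuity of $G$ gives $\max_\Gamma|B_0|\le e^{-mV+o(m)}$.

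The function $f=\prod_j(z-a_j)/q$ lies in $Z$. It factors as $B_0f_1$ with $\|f_1\|_{\mathcal H}=\|f\|_{\mathcal H}$. By Cauchy–Schwarz, $|f_1|^2\le\|f\|_{\mathcal H}^2/(1-\alpha)$ on $\mathbb T$. Hence $E\le\sigma^2\max_\Gamma|B_0|^2/(1-\alpha)$. □

Part 4 is analogous to the a priori bound of Regalia and Mboup (1996) for the Steiglitz–McBride method.

### A.3. Existence of solutions

We include this argument only to show that the theorems are not vacuous. Regalia, Mboup, and Ashari (1997) gave a fixed-point argument of the same kind for the Steiglitz–McBride method.

The Szegő recursion maps a vector of reflection coefficients in $[-1,1]^m$ continuously to a real monic polynomial $p=\prod_j(z-\xi_j)$ with $|\xi_j|\le1$ (Simon, 2005). Put $q=\prod_j(1-\alpha\xi_jz)$, and take the first $m$ reflection coefficients of $\mu/|q|^2$. They are real by symmetry, so this defines a continuous map of the cube into itself. By Brouwer's theorem it has a fixed point. There $p$ is the $m$th orthogonal polynomial of $\mu/|q|^2$, and all $|\xi_j|<1$.

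In the variable $\sqrt\alpha\,z$, the function $b=\alpha^{m/2}p/q$ is a real Blaschke product of degree $m$. Such a function has a minimal realization whose system matrix is orthogonal (Hanzon & Peeters, 2000). It therefore arises as in A.1 from some $\mathbf W$, with denominator $q$ and with linearly independent entries of $\mathbf g$.

Since $b\perp Y$, the vector $\mathbf n$ is an eigenvector of $\Sigma$. The remaining eigenvalues are those of the positive definite covariance $\Sigma_{\mathbf y}$ of $\mathbf y_t$. But $\alpha\Sigma_{\mathbf y}$ is a principal submatrix of $\Sigma$, so the least eigenvalue of $\Sigma$ is smaller than every eigenvalue of $\Sigma_{\mathbf y}$. It thus belongs to $\mathbf n$, and $\mathbf W$ is a solution.

### A.4. The potential

By reflection, $h$ extends harmonically across the interior of $\Gamma$ from either side. Thus $\tau_\pm$ are real analytic there, and the limits (4) are locally uniform. If $\Gamma\ne\mathbb T$, then $h>0$ off $\Gamma$, and Hopf's lemma gives $\tau_\pm>0$.

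The maximum principle gives $h(z)\ge V\log|z|/\log R$ on $1\le|z|\le R$. Expanding $G$ in a Fourier series on $\mathbb T$, we obtain

$$D\ge\frac V{\log R}=1+2\sum_{n\ge1}\frac{1-\alpha^n}{n\log(1/\alpha)}\,|\hat\nu(n)|^2 .\tag{A2}$$

Let $h_0$ be the Green function of the complement of the arc $|\theta|\le\Omega$, with pole at infinity. Let $\omega_\pm$ be its normal derivatives, defined as in (4). Their sum is the classical equilibrium density of the arc. Their difference follows from the identity $h_0(z)=h_0(1/\bar z)+\log|z|$:

$$\omega_++\omega_-=\frac{\cos(\theta/2)}{\sqrt{\cos^2(\theta/2)-\cos^2(\Omega/2)}},\qquad\omega_+-\omega_-=1 .\tag{A3}$$

Comparing with (6) gives

$$\rho^2=\omega_-/\omega_+,\qquad1-\rho^2=1/\omega_+ .\tag{A4}$$

Suppose that $\Gamma$ is this arc, and take $\max h_0$ and $\min h_0$ over $|z|=R$. By the maximum principle, $h/h_0$ lies between $V/\max h_0$ and $V/\min h_0$. So does $\tau_\pm/\omega_\pm$. This interval contains $1$, because $\tau$ and $\omega_++\omega_-$ both have integral one. Consequently

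$$\frac{\min h_0}{\max h_0}\le\frac{\tau_\pm}{\omega_\pm}\le\frac{\max h_0}{\min h_0}.\tag{A5}$$

In particular, $\tau_++\ell\tau$ is analytic and unbounded for each $\ell\ge0$, so its level sets have measure zero.

For a general band, comparison with the Green function of each component arc gives

$$h(z)\lesssim\operatorname{dist}(z,\Gamma)^{1/2}.\tag{A6}$$

This also holds for $\Gamma=\mathbb T$, where $h=\log^+|z|$.

## Appendix B. Proof of Theorem 1

We first treat the low-pass case. The changes for $\Gamma=\mathbb T$ are given at the end of B.4.

### B.1. An exact formula for the error

Let $\varphi$ be $b/\sqrt E$ times a constant of modulus one, to be chosen in B.3. Put $f_k=C^kP1$. Since $1\in Z$ and $\zeta Y\subset Z$, there are scalars $\gamma_j$ with

$$1=f_0+\gamma_0\varphi,\qquad\zeta f_{j-1}=f_j+\gamma_j\varphi .$$

Both decompositions are orthogonal. With $T_k=\sum_{j=0}^k\gamma_j\zeta^{-j}$, induction gives

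$$f_k=\zeta^k(1-\varphi T_k),\qquad\|f_k\|^2=\sigma^2-\|T_k\|_\lambda^2 .$$

Thus $e_k=\|\varphi T_k\|^2$. Expanding $\|1-\varphi T_k\|^2$ yields

$$e_k=2\operatorname{Re}\int\varphi T_k\,d\mu-\|T_k\|_\lambda^2 .\tag{B1}$$

By Lemma 1, $f_k\to0$ as $k\to\infty$. Hence $T_k$ converges in $L^2(\lambda)$ to a function $T$ with

$$\|T\|_\lambda^2=\sigma^2,\qquad T=1/\varphi\quad\text{a.e. on }\Gamma .\tag{B2}$$

Let $\Pi$ be the projection of $L^2(\lambda)$ onto the Fourier modes $j\ge-\kappa m$. Then $T_{\lfloor\kappa m\rfloor}=\Pi T$. We must therefore find $\varphi$, invert it, and truncate the Fourier series.

### B.2. The phases

Let $z=J(w)$ map the unit disc conformally onto the complement of $\Gamma$ in the sphere, with $J(0)=\infty$. Write $w(z)$ for its inverse. Since $\Gamma$ is a Möbius image of a segment, $J$ is the Joukowski map up to Möbius changes of variable. So there is a Möbius involution $\iota$, exchanging the inside and outside of the disc, with $J\circ\iota=J$. Every $\iota$-invariant rational function is a rational function of $J$.

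An interior point of $\Gamma$ has two preimages $w_+$ and $w_-=\iota(w_+)$ on the unit circle, corresponding to its outer and inner sides. For a function $f$ of $w$, write $f_\pm=f(w_\pm)$. Since $h_0=-\log|w(z)|$,

$$\int_{\mathbb T}f\,d\lambda=\sum_\pm\int_\Gamma f_\pm\,\omega_\pm\,d\lambda .\tag{B3}$$

By Szegő's condition there is an outer function $O$ in the Hardy space $H^2$ of the unit disc with $|O_\pm|^2=S/\omega_\pm$. Put $A_\pm=1/O_\pm$. These functions do not depend on $m$.

Let $\beta_1,\dots,\beta_m$ be the zeros of $q$, completed by $m-\deg q$ copies of $\infty$. Let $B$ be a Blaschke product with zeros $w(\beta_j)$. By Lemma 1, these zeros lie in the fixed compact subset $w(\{|z|\ge R^2\})$ of the open disc.

**Lemma 2.** *On the interior of $\Gamma$ we have $\bar B_\pm=e^{\pm im\Theta_\pm(\theta)}$, where $\Theta_\pm'\to\tau_\pm$ locally uniformly and $\Theta_\pm''$ is locally bounded uniformly in $m$.*

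**Proof.** Put $u_m(z)=-m^{-1}\log|B(w(z))|$. By the Cauchy–Riemann equations, $\Theta_\pm'$ are the two normal derivatives of $u_m$:

$$\Theta_\pm'=\frac{\omega_\pm}m\sum_j\frac{1-|w(\beta_j)|^2}{|w_\pm-w(\beta_j)|^2}.$$

This gives the bound on $\Theta_\pm''$.

Take any subsequence along which the normalized counting measures of the $w(\beta_j)$ converge weakly. Then $u_m$ converges on $|z|\le R$ to a continuous function $u$, which is harmonic off $\Gamma$ and zero on $\Gamma$. The $\Theta_\pm'$ converge locally uniformly to its normal derivatives $\partial_\pm u$. By (B3), $\int_\Gamma(\partial_+u+\partial_-u)\,d\lambda=1$.

The function $(\varphi\circ J)BO$ lies in $H^2$, and by (B3) it has norm $\sqrt2$. It is therefore uniformly bounded on the curve $w(\{|z|=R\})$. On that curve, $|O|$ is bounded below and $|\varphi\circ J|=E^{-1/2}$. Lemma 1 then gives $|B|\lesssim\sqrt E\le e^{-mV+o(m)}$ there.

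Thus $u\ge V$ on $|z|=R$, and $u\ge h$ in the disc by the maximum principle. It follows that $\partial_\pm u\ge\tau_\pm$. Both pairs have total integral one, so $\partial_\pm u=\tau_\pm$. The limit is the same for every subsequence, which proves the lemma. □

We also need two elementary facts about oscillation.

**Lemma 3.** *Let $\Theta_m$ be smooth real functions on the interior of $\Gamma$, with $\Theta_m'\to v$ locally uniformly and $\Theta_m''$ locally uniformly bounded. Let $a$ be a fixed function vanishing off $\Gamma$.*

1. *If $a\in L^1(\lambda)$ and $v$ has no zero, then $\int ae^{im\Theta_m}d\lambda\to0$.*
2. *If $a\in L^2(\lambda)$ and $\lambda\{v=-\kappa\}=0$, then $\|\Pi(ae^{im\Theta_m})-\mathbf 1_{\{v>-\kappa\}}ae^{im\Theta_m}\|_\lambda\to0$.*

**Proof.** By density we may take $a$ smooth and compactly supported in the interior of $\Gamma$. Part 1 follows by integration by parts.

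For part 2 we may also assume that the support lies in $\{v>-\kappa\}$ or in $\{v<-\kappa\}$. Consider the modes $j$ on the opposite side of $-\kappa m$. For some $\delta>0$ and all large $m$, they satisfy $|m\Theta_m'-j|\ge\delta m+|j+\kappa m|$ on the support. One integration by parts bounds the $j$th Fourier coefficient by a constant times $(\delta m+|j+\kappa m|)^{-1}$. The sum of the squares of these bounds is $\lesssim1/m$. □

### B.3. The residual is a sum of two waves

Put $\Psi=A_+\bar B_++A_-\bar B_-$.

**Lemma 4.** *For a suitable choice of the constant in $\varphi$, $\|\varphi-\Psi\|\to0$.*

**Proof.** We show that $\Psi$ is orthogonal to $Y$, close to $Z$, and of norm close to one.

If $f\in Y$, then $(f\circ J)B$ is analytic on the closed disc and vanishes at $0$. Since $\bar A_\pm S=O_\pm\omega_\pm$, formula (B3) gives

$$\langle f,\Psi\rangle=\int_{\mathbb T}(f\circ J)BO\,d\lambda=0 .$$

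Next fix $\varepsilon>0$. Since $O$ is outer, there is a polynomial $Q$ with $\|1-QO\|_\lambda\le\varepsilon$. By (B3), the function $\Psi_Q=Q_+\bar B_++Q_-\bar B_-$ satisfies $\|\Psi-\Psi_Q\|^2\le2\varepsilon^2$.

Write $Q/B=H+Q_m$, where $Q_m$ is a polynomial and $H$ is rational and vanishes at infinity. The poles of $H$ lie among the zeros of $B$, counted with multiplicity. These zeros stay in a fixed compact subset of the disc, so $1/B\to0$ uniformly on $|w|\ge2$. Hence $\deg Q_m\le\deg Q$, and Cauchy's estimates on $|w|=2$ show that the coefficients of $Q_m$ tend to zero.

We have $H+H\circ\iota=f\circ J$ for some rational $f$. Since $H\circ\iota$ is analytic on the closed disc, the poles of $f$ lie among the $\beta_j$, with multiplicity. So $f\in Z$. On $\Gamma$, $f=H_++H_-=\Psi_Q+o(1)$ uniformly. As $\varepsilon$ was arbitrary, $\operatorname{dist}(\Psi,Z)\to0$.

Finally, Lemmas 2 and 3 give

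$$\|\Psi\|^2=1+2\operatorname{Re}\int A_+\bar A_-e^{im(\Theta_++\Theta_-)}d\mu\to1 .$$

Since $\varphi$ is a unit vector spanning $Z\ominus Y$, the lemma follows. □

### B.4. Inversion and truncation

By (A4), $|A_-/A_+|=\rho<1$. Almost everywhere on $\Gamma$ we therefore have

$$\frac1\Psi=\sum_{\ell\ge0}t_\ell,\qquad t_\ell=a_\ell\,e^{-im[\Theta_++\ell(\Theta_++\Theta_-)]},\qquad a_\ell=\frac1{A_+}\Big(-\frac{A_-}{A_+}\Big)^\ell .$$

Here $|a_\ell|^2=S(1-\rho^2)\rho^{2\ell}$. Extend $a_\ell$ and $t_\ell$ by zero off $\Gamma$. By Lemma 3, distinct $t_\ell$ are asymptotically orthogonal in $L^2(\lambda)$, and the same holds on any subarc.

We claim that

$$\int T\,\bar t_\ell\,d\lambda\to\|a_\ell\|_\lambda^2 .\tag{B4}$$

The lower bound $|\Psi|\ge|A_+|-|A_-|>0$ does not depend on $m$. So Lemma 4 and (B2) imply that $T-1/\Psi\to0$ in measure on $\Gamma$.

Let $\Gamma'$ be a compact subarc of the interior of $\Gamma$. On $\Gamma'$ the series for $1/\Psi$ is dominated by a fixed convergent geometric series. Thus $T-1/\Psi$ is bounded in $L^2(\Gamma',\lambda)$, and hence tends to zero in $L^1(\Gamma',\lambda)$. Since $a_\ell$ is bounded, termwise integration gives

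$$\int_{\Gamma'}T\bar t_\ell\,d\lambda\to\int_{\Gamma'}|a_\ell|^2d\lambda .$$

The rest of the integral is at most $\sigma\|a_\ell\mathbf 1_{\Gamma\setminus\Gamma'}\|_\lambda$, which can be made arbitrarily small. This proves (B4).

From (B2) and (B4), for each fixed $M$,

$$\Big\|T-\sum_{\ell<M}t_\ell\Big\|_\lambda^2\to\sigma^2-\sum_{\ell<M}\|a_\ell\|_\lambda^2=\int\rho^{2M}d\mu .\tag{B5}$$

The right side tends to zero as $M\to\infty$.

Now apply $\Pi$. For $t_\ell$, the function $v$ of Lemma 3 is $-(\tau_++\ell\tau)$, whose level sets are null by A.4. So $\Pi$ asymptotically keeps $t_\ell$ exactly where $\ell<L$. Also $L\le\kappa/D$, so only finitely many terms are kept. With $k=\lfloor\kappa m\rfloor$, letting first $m$ and then $M$ tend to infinity gives

$$\|T_k-U\|_\lambda\to0,\qquad U=\sum_\ell\mathbf 1_{\{\ell<L\}}t_\ell .$$

Because $S$ is bounded, this also holds in $L^2(\mu)$. By Lemma 3,

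$$\|T_k\|_\lambda^2\to\int(1-\rho^{2L})\,d\mu .$$

Summing the finite geometric series gives

$$\Psi U=1-\Big(-\frac{A_-}{A_+}\Big)^Le^{-imL(\Theta_++\Theta_-)} .$$

This vanishes where $L=0$. On each set $\{L=\ell\}$ with $\ell\ge1$, the integral of the second term tends to zero by Lemma 3. Together with Lemma 4, this gives

$$\int\varphi T_k\,d\mu\to\mu\{L\ge1\}=F(\kappa).$$

Substitution in (B1) proves (7).

For $\Gamma=\mathbb T$, use the same argument with $J(w)=1/w$, $\omega_+=1$ and $\rho=0$, omitting every term with a minus subscript. In Lemma 2, the $H^2$ norm is $1$, and the maximum principle is applied on $1\le|z|\le R$. In Lemma 4, use $H$ in place of $H+H\circ\iota$. Only $t_0$ remains, with $v=-1$. Thus $U=0$ for $\kappa<1$ and $U=1/\Psi$ for $\kappa>1$, and (B1) gives the limits $0$ and $\sigma^2$. □

### B.5. Proof of the Corollary

(a) Let $d=\Omega-|\theta|$. By (A3)–(A5), $\tau_\pm\asymp d^{-1/2}$ and $\log(1/\rho)\asymp d^{1/2}$. Moreover $|L-\kappa/\tau|\le1$. Hence there are $c_1,c_2>0$ with

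$$e^{-c_1\kappa d}\lesssim\rho^{2L}\lesssim e^{-c_2\kappa d}.$$

For large $\kappa$ it follows that $\int\rho^{2L}d\mu\asymp1/\kappa$, whereas $\mu\{L=0\}\lesssim1/\kappa^2$. The claim follows by rewriting (7) as

$$e(\kappa)-\sigma^2=\int\rho^{2L}d\mu-2\mu\{L=0\}.$$

(b) Fix $M>1$, and let $\kappa|\Gamma|\in[M,2M]$. Since $S=\sigma^2/|\Gamma|$ on $\Gamma$ and $\int_\Gamma\tau_+d\lambda\le1$, Markov's inequality gives $\mu\{L=0\}\le\sigma^2/M$.

Put $s=\sin(\Omega/2)$. By (A3), $1/\omega_-\le2s/(1-s)$. Using $L\le\kappa/D$ and $|\Gamma|=\Omega/\pi$, we get

$$\log\rho^{-2L}\le\frac L{\omega_-}\le\frac{2\pi M}{D(1-s)} .$$

As $\Omega\to0$, each $\hat\nu(n)$ tends to one, so $D\to\infty$ by (A2). Thus $\rho^{2L}\to1$ uniformly, and $e(\kappa)\ge(2-o(1))(1-1/M)\sigma^2$ on this interval. Take $M$ large. □

## Appendix C. Proof of Theorem 2

In C.1 and C.2, $Y$ is any finite-dimensional subspace of $L^2(\mu)$, with projection $P$, such that

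$$\sum_{k\ge0}\alpha^k\operatorname{dist}(\zeta^k,Y)^2\le e^{-2NV}.\tag{C1}$$

We consider a sequence of such subspaces with $N\to\infty$.

### C.1. What the code must contain

**Lemma 5.** *Let $\chi$ be smooth and supported in the interior of $\Gamma$. Let $I$ be a compact interval with $-\tau_-<\kappa<\tau_+$ on the support of $\chi$ for every $\kappa\in I$. Then $\operatorname{dist}(\chi\zeta^k,Y)\lesssim N^{-2}$, uniformly over integers $k$ with $k/N\in I$.*

**Proof.** Let $\psi\perp Y$ be a unit vector, and put

$$\Phi(z)=\int\frac{\overline{\psi(\zeta)}}{z-\zeta}\,d\mu(\zeta).$$

This function is analytic off $\Gamma$, and $|\Phi|\le\sigma/\operatorname{dist}(z,\Gamma)$. By (A6), $|\Phi|\lesssim N^2$ where $h=1/N$.

For $|z|>1$ we have $\Phi(z)=\sum_{j\ge0}\langle\zeta^j,\psi\rangle z^{-j-1}$. On $|z|=R$, split this sum at $j=\lceil NV/\log R\rceil$. Use Cauchy–Schwarz and (C1) on the first part, and $|\langle\zeta^j,\psi\rangle|\le\sigma$ on the second. This gives $|\Phi|\lesssim Ne^{-NV}$ on $|z|=R$.

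Apply the maximum principle to the subharmonic function $\log|\Phi|+Nh$ on $\{h>1/N,\ |z|<R\}$. Where $h\le1/N$, use the first bound on $\Phi$. Together these give

$$|\Phi(z)|\lesssim\frac{N^2e^{-Nh(z)}}{\operatorname{dist}(z,\Gamma)},\qquad|z|\le R,\ z\notin\Gamma.\tag{C2}$$

Now use the standard almost-analytic extension of $\chi$. For $z=e^{s+i\theta}$, let $\tilde\chi(z)$ be

$$\sum_{j=0}^4\chi^{(j)}(\theta)\frac{(-is)^j}{j!}$$

times a smooth cut-off in $s$ that equals one near $0$. Then $|\bar\partial\tilde\chi|\lesssim s^4$. If the cut-off is narrow enough, (4) gives a $\delta>0$ such that $h(z)\ge\kappa s+\delta|s|$ on the support of $\tilde\chi$, for all $\kappa\in I$. The Cauchy–Pompeiu formula and (C2) yield

$$|\langle\chi\zeta^k,\psi\rangle|=\frac1\pi\Big|\int z^k\,\bar\partial\tilde\chi(z)\,\Phi(z)\,d\mathrm{Area}(z)\Big|\lesssim N^2\int|s|^3e^{-\delta N|s|}ds\lesssim N^{-2}.$$

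Take the supremum over $\psi$. □

Let $\Gamma_\kappa$ be the open set of interior points of $\Gamma$ where $-\tau_-<\kappa<\tau_+$. Suppose that $k/N\to\kappa$ and $f\in L^2(\mu)$. By Lemma 5 and density, $\operatorname{dist}(f\mathbf 1_{\Gamma_\kappa}\zeta^k,Y)\to0$. Testing $P(f\zeta^k)$ against $f\mathbf 1_{\Gamma_\kappa}\zeta^k$ gives

$$\liminf\|P(f\zeta^k)\|^2\ge\int_{\Gamma_\kappa}|f|^2d\mu .\tag{C3}$$

### C.2. Counting dimensions

Let $(v_i)$ be an orthonormal basis of $Y$, and put $\Lambda=S\sum_i|v_i|^2$. Then $\int\Lambda\,d\lambda=\dim Y$. For a measurable function $0\le\eta\le1$ on $\Gamma$, take $f=(\eta/S)^{1/2}$. Parseval's identity gives

$$\sum_{k\in\mathbb Z}\|P(f\zeta^k)\|^2=\int\eta\Lambda\,d\lambda .$$

Divide by $N$ and write the sum as an integral over $\kappa$, with $k=\lfloor\kappa N\rfloor$. Fatou's lemma and (C3) give

$$\liminf\frac1N\int\eta\Lambda\,d\lambda\ge\int_{\mathbb R}\int_{\Gamma_\kappa}\eta\,d\lambda\,d\kappa=\int_\Gamma\eta\tau\,d\lambda .\tag{C4}$$

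*Proof of (a).* With $\eta=1$, (C4) says that $\liminf\dim Y/N\ge1$. So codes of size $m$ cannot satisfy (C1) with $N=(1+\delta)m$, for fixed $\delta>0$ and arbitrarily large $m$. Solutions are efficient by Lemma 1 and (3). A minimizer of $E$ has an error no larger than that of a solution, so it is efficient too.

*Proof of (b).* An efficient sequence satisfies (C1) with $N/m\to1$ and $\dim Y\le m$. Apply (C4) to both $\eta$ and $1-\eta$. The two lower bounds add up to one, so both are limits. Taking $\eta=S/\sup S$ gives

$$\int_{\mathbb R}\|P\zeta^{\lfloor\kappa m\rfloor}\|^2d\kappa\to\int\tau\,d\mu=\int_{\mathbb R}\mu(\Gamma_\kappa)\,d\kappa .$$

By (C3) and dominated convergence, the positive part of $\mu(\Gamma_\kappa)-\|P\zeta^{\lfloor\kappa m\rfloor}\|^2$ tends to zero in $L^1(\mathbb R)$. Since the integrals converge, the negative part does too.

For $\kappa>0$ we have $\mu(\Gamma_\kappa)=\sigma^2-F(\kappa)$, while $e_k^*=\sigma^2-\|P\zeta^k\|^2$. This proves the first claim. The second follows because $F$ is nondecreasing, and positive on $(D,\infty)$ by continuity of $\tau_+$.

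### C.3. The pops

*Proof of (c).* Let $Y$ now come from a solution. Since $P$ is a contraction, induction gives, for every $f\in L^2(\mu)$,

$$\|\zeta^kf-C^kPf\|\le\sum_{j=0}^k\operatorname{dist}(\zeta^jf,Y).\tag{C5}$$

Fix $\kappa>0$. Let $f$ be the indicator of $\{\tau_+>\kappa\}$, and put $f'=1-f$, so that $\|f'\|^2=F(\kappa)$. We claim that

$$\max_{0\le k\le\kappa m}\|\zeta^kf-C^kPf\|\to0 .\tag{C6}$$

If $\Gamma\ne\mathbb T$, then $\tau_->0$, so the interval in Lemma 5 may contain $0$. For a smooth function supported in $\{\tau_+>\kappa\}$, the right side of (C5) is then $\lesssim1/m$. The operators on the left have norm at most two, so (C6) follows by density.

If $\Gamma=\mathbb T$, then $f=0$ for $\kappa\ge1$. For $\kappa<1$ we have $f=1$, and (C6) follows from $e_k\le\alpha^{-k}E_\alpha\le\alpha^{m-k+o(m)}$.

For $\kappa<D$ we have $f=1$, so (C6) is the first assertion of (c).

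For the second, let $k=\lfloor\kappa m\rfloor$. By (C6), $P(\zeta^kf)=\zeta^kf+o(1)$. Since $\zeta^kf\perp\zeta^kf'$, we obtain

$$\|P(\zeta^kf')\|^2=F(\kappa)-e_k^*+o(1).$$

Pythagoras' theorem and (C6) also give

$$e_k=e_k^*+\|P(\zeta^kf')-C^kPf'\|^2+o(1).$$

Since $\|C^kPf'\|^2\le F(\kappa)$, all limit points of $e_k$ lie in $[F(\kappa),2F(\kappa)]$ whenever $e_k^*\to F(\kappa)$. By (b), every subsequence has a further subsequence along which this happens for almost every $\kappa$. The stated convergence in measure on $[0,K]$ follows. □

## Appendix D. Proof of Theorem 3

We first recall why $1/|\Gamma|$ bounds the depth of every linear code. If $\kappa|\Gamma|>1$, choose $\delta>0$ with $\kappa\lambda\{S>\delta\}>1$. The eigenvalues of large Toeplitz matrices with symbol $S$ are asymptotically distributed as the values of $S$ (Grenander & Szegő, 1958). So, for some $c>0$ and all large $m$, the covariance of $\lfloor\kappa m\rfloor$ consecutive inputs has at least $(1+c)m$ eigenvalues above $\delta$. By the optimality of ordinary PCA, every linear code of size $m$ then has $\sum_{0\le k\le\kappa m}e_k^*\ge c\delta m$.

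(a) For $\Gamma=\mathbb T$ we have $\tau_+=1$. Otherwise $\nu\ne\lambda$, so (A2) gives $D>1$. Also

$$D|\Gamma|\le\int_\Gamma\tau_+\,d\lambda=1-\int_\Gamma\tau_-\,d\lambda<1 .$$

(b) Let $\alpha\to1$ along any sequence for which $\nu$ has a weak limit $\nu_0$. By (A2) and Fatou's lemma,

$$\liminf D\ge\sum_{n\in\mathbb Z}|\hat\nu_0(n)|^2 .$$

The sum is finite by (a), so $\nu_0$ has a density in $L^2(\lambda)$. This density is supported on $\Gamma$ and has integral one. By Cauchy–Schwarz its squared norm is at least $1/|\Gamma|$. Together with (a), this proves (b).

(c) As $R\to\infty$, both bounds in (A5) tend to one. Hence $D\to\inf\omega_+$. By (A3) the infimum is attained at $\theta=0$, where it has the stated value.

(d) Let $\Gamma_0$ be a low-pass arc with $|\Gamma_0|<\varepsilon/2$, and put

$$\Gamma=\Gamma_0\cup\{\zeta:\zeta^n\in\Gamma_0\}.$$

This is a finite union of arcs, symmetric under conjugation, with $|\Gamma|<\varepsilon$.

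Consider the uniform probability measure on the second set. Its Fourier coefficients vanish except at multiples of $n$, and their squares sum to $1/|\Gamma_0|$. The Fourier expansion of the energy in (A2) applies to this measure too. Since $\nu$ has least energy,

$$\sum_{j\ge1}\frac{1-\alpha^j}{j}|\hat\nu(j)|^2=V-\log R\le\frac1{n|\Gamma_0|}.$$

Hence $\nu\to\lambda$ weakly as $n\to\infty$. It follows that $D|\Gamma_0|\le\nu(\Gamma_0)\to|\Gamma_0|$, so $D<1+\varepsilon$ for large $n$. □
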